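# Sharp Thresholds for Recovering the Graph of a Lévy-driven Continuous-time Autoregressive Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a graph continuous-time autoregressive (GrCAR) process on $d$ nodes must be observed before its adjacency matrix can be recovered without error. Observation is continuous, the coefficients are known, an isolated node is stable, and in-degrees are at most $k$, where $k\to\infty$ and $k\le d/4$. The nodes are driven by independent copies of a Lévy process with a Brownian part and tail index $\alpha\in(0,2]$; the case $\alpha=2$ includes every square-integrable driver. For $\alpha>1$, and over all graphs whose nonzero in-degrees diverge, we prove a sharp minimax threshold with an explicit constant. It has order $k^{\alpha+o(1)}\log d$, so heavy tails shorten the recovery time by a power of the degree. No incoherence condition is needed, and the coupled network may be explosive. For $\alpha<1$ and $k\le d^{1-c}$ the exponent changes and depends on the relative degree of the model; we determine the recovery time up to constants. Under stable coupling, the sharp threshold also holds for directed Erdős–Rényi graphs with mean degree $d^c\le k=o(d)$. On these graphs, for centred noise with $1<\alpha<2$, a polynomial-time estimator attains it without being given the coefficients or the Lévy measure.

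*Mathematics Subject Classification 2020:* 62M05, 62C20, 60G51, 05C80.

*Keywords:* Exact recovery, Sharp threshold, Continuous-time autoregression, Lévy process, Heavy tails, Network inference.

## 1 Introduction

### 1.1 Motivation: from known to unknown graphs

In a GrCAR($p$) process each node reacts to the average of its parents. If $S_i$ is the parent set of node $i$ and $D$ denotes differentiation in time, then formally
$$a(D)Y^{(i)}+b(D)\frac1{|S_i|}\sum_{j\in S_i}Y^{(j)}=DL^{(i)},\qquad i=1,\dots,d,$$
where $a$ is monic of degree $p$ and $\deg b<p$. Lucchese, Pakkanen and Veraart (2023) introduced this model and estimated $a$ and $b$ for a given graph. They left the estimation of an unknown graph as an open problem.

For fixed $d$, any consistent drift estimator eventually finds the graph. The model is meant for large networks, however, so the real question is how the horizon $t$ must grow with $d$ and with the largest in-degree $k$.

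An edge of weight $1/k$ carries a signal whose energy is roughly proportional to $[L]_t/k^2$, where $[L]$ is the quadratic variation of the sender's noise. This energy must be of order $\log d$ for every edge, including those leaving unusually quiet nodes. The lower tail of $[L]_t$ is therefore decisive. It is encoded by
$$\Psi(u):=-\log\mathbb E\,e^{-u[L]_1/\sigma^2}=u+\int\big(1-e^{-ux^2/\sigma^2}\big)F(dx),$$
where $\sigma^2$ is the Brownian variance and $F$ the Lévy measure.

### 1.2 Contributions and literature review

Suppose that $a$ is stable, that $\sigma>0$, and that $\Psi$ varies regularly at zero with index $\alpha/2$, where $1<\alpha\le2$. Put $\gamma=\frac1{2\pi}\int|b(i\omega)/a(i\omega)|^2d\omega$ and
$$t^*:=\frac1{\Psi\big(\gamma/(2k^2)\big)}\ \min_{0<\lambda<1}\frac{\log(dk)+\lambda\log(d/k)}{(\lambda(1-\lambda))^{\alpha/2}}.\tag{1}$$
Our main result, Theorem 3.1, concerns known coefficients, independent and identically distributed drivers, and graphs whose nonzero in-degrees diverge and are at most $k\le d/4$. At time $(1+\varepsilon)t^*$ one estimator recovers every such graph with probability tending to one. At time $(1-\varepsilon)t^*$ every estimator fails on some such graph with probability tending to one.

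Theorem 3.2 shows that $\alpha=1$ is a phase transition. Below it, the informative jumps of different parents overlap in time, and the relative degree $r=p-\deg b$ enters the exponent.

| Driver | Recovery time | Precision |
|---|---|---|
| finite variance | $k^2\log d$ | exact constant |
| power tails, $1<\alpha<2$ | $k^\alpha\log d$ | exact constant |
| power tails, $0<\alpha<1$ | $k^{\frac{\alpha(2r+1)}{2+\alpha(2r-1)}}\log d$ | up to constants |

*Table 1: Minimax recovery times under the assumptions of Theorems 3.1 and 3.2.*

These theorems use exhaustive search. Under stable coupling and for centred noise with $1<\alpha<2$, Theorem 4.1 reaches $t^*$ in polynomial time on nearly regular graphs with few two-step paths. Theorem 5.1 treats Erdős–Rényi graphs, where this estimator also adapts to unknown coefficients.

**Recovery of dynamical networks.** For Gaussian Ornstein–Uhlenbeck (OU) processes, Bento et al. (2010) recover the support of the drift in time polynomial in $k$ and logarithmic in $d$, under stability and incoherence conditions. Bento et al. (2011) give lower bounds. The closest result to ours is that of Du et al. (2025). For the voter model on a directed Erdős–Rényi graph of polynomial degree, they show that order $k^2\log d$ rounds are necessary and sufficient, up to a constant factor. Linkerhägner et al. (2026) obtain the order $\log d$ for weakly coupled Hawkes networks of bounded degree. We know of no earlier exact constant for Lévy-driven networks, and of no earlier result on how the recovery time depends on the tail index.

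**Estimation of sparse drifts.** Gaïffas and Matulewicz (2019), Dexheimer and Strauch (2024) and Dexheimer and Jeszka (2026) prove estimation rates for sparse OU drifts with at least two moments. Courgeau and Veraart (2022) study an adaptive Lasso for the graph OU process. That heavy tails speed up drift estimation for a scalar OU process was shown by Gushchin et al. (2020).

**Borrowed ideas.** For $\alpha=2$, formula (1) has the shape of the support recovery threshold in the Gaussian sequence model (Butucea et al., 2018). Refining a rough estimate locally is standard in community detection (Abbe and Sandon, 2015). Lemma 3.1 starts from the classical Gaussian linearization of a square. Lemma 3.3 uses Maurey's sampling argument (Pisier, 1981) in the manner of graph containers (Kleitman and Winston, 1982).

**Outline of paper.** Section 2 defines the model. Section 3 establishes the thresholds, Section 4 gives the polynomial-time estimator, and Section 5 treats random graphs. Section 6 lists what remains open. Longer proofs are in the appendices.

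## 2 Graph Continuous Autoregressive processes

Let $A$ be the adjacency matrix of a directed graph on $\{1,\dots,d\}$ without loops, with parent sets $S_i=\{j:A^{(j,i)}=1\}$. Put $\mathbf w_S=\mathbf 1_S/|S|$ and $\mathbf w_\emptyset=0$. Let $P$ be the matrix with rows $\mathbf w_{S_i}^{\mathrm T}$. It is *substochastic*: its entries are nonnegative and its row sums are at most one. For $\theta\in\mathbb R^{p\times2}$ let
$$a(z)=z^p+\sum_{l=1}^p\theta^{(l,1)}z^{p-l},\qquad b(z)=\sum_{l=1}^p\theta^{(l,2)}z^{p-l}.$$

**Definition 2.1** (GrCAR process). The GrCAR($p$) process driven by a $d$-dimensional Lévy process $\mathbf L$ is the process $\mathbf Y$ whose state $(\mathbf Y,\dots,D^{p-1}\mathbf Y)$ solves
$$dD^{p-1}\mathbf Y_s=-\sum_{l=1}^p\big(\theta^{(l,1)}I+\theta^{(l,2)}P\big)D^{p-l}\mathbf Y_s\,ds+d\mathbf L_s .$$
This makes sense for every substochastic $P$. We write $\mathbb P_P$, or $\mathbb P_A$, for the law.

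**Assumption 1.** The components of $\mathbf L$ are independent copies of a Lévy process $L$ with $\sigma>0$. The roots of $a$ have negative real parts, $b\neq0$, and the initial state is zero.

**Assumption 2.** $\Psi$ is regularly varying at zero with index $\alpha/2$, for some $\alpha\in(0,2]$.

**Remark 2.1.** If $L$ is square-integrable, then $\alpha=2$ and $\Psi(u)\sim u\operatorname{Var}(L_1)/\sigma^2$. If $\bar F(y):=F(\{|x|>y\})$ is regularly varying with index $-\alpha\in(-2,0)$, then Assumption 2 holds and $\Psi(u)\sim\Gamma(1-\alpha/2)\bar F(\sigma u^{-1/2})$.

The parameter $\theta$ and the law of $L$ are fixed and, unless stated otherwise, known. Limits are taken as $d\to\infty$, with $k$ and $t$ depending on $d$. Constants $c,C$ never depend on $d$, $k$, $t$ or the graph. Dividing $\mathbf Y$ by $\sigma$, we assume $\sigma=1$ in all constructions and proofs.

Let $g$ be the impulse response of $-b/a$, let $g_m$ be its $m$-fold convolution power, and let $\|\cdot\|_s$ be the norm of $L^2[0,s]$. The function $g$ decays exponentially and $\int_0^\infty g^2=\gamma$. As $s\downarrow0$, $g(s)/s^{r-1}$ has a nonzero limit.

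Let $\mathcal G(k_0,k)$ be the set of graphs whose in-degrees all lie in $\{0\}\cup[k_0,k]$. The minimax error is
$$\mathcal R(t;k_0,k)=\inf_{\hat A}\max_{A\in\mathcal G(k_0,k)}\mathbb P_A(\hat A\neq A),$$
where $\hat A$ ranges over functions of the path on $[0,t]$.

## 3 Exhaustive search: the recovery thresholds

### 3.1 Deriving the likelihood

Write $\mathbf L=\mathbf W+\mathbf J$, where $\mathbf W$ is the Brownian part. The process $\mathbf J$ can be computed from the jumps of $D^{p-1}\mathbf Y$. Hence $\mathbf Z:=-b(D)\mathbf Y$ and $\mathbf U_s:=\int_0^sa(D)\mathbf Y-\mathbf J_s$ are observed, and
$$d\mathbf U_s=P\mathbf Z_s\,ds+d\mathbf W_s,\qquad \mathbf Z_s=\sum_{m\ge0}P^m\int_0^sg_{m+1}(s-s')\,d\mathbf L_{s'}.\tag{2}$$
The second identity is the expansion of the transfer function $-b\,(aI+bP)^{-1}$.

Given $\mathbf J$, the drift is affine in $\mathbf W$ with locally bounded coefficients. Girsanov's theorem therefore applies without moment conditions. The log-likelihood is $\sum_i\mathcal L_i(S_i)$, where
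$$\mathcal L_i(S)=\int_0^tZ_{S,s-}\,dU_s^{(i)}-\tfrac12\|Z_S\|_t^2,\qquad Z_S:=\mathbf w_S^{\mathrm T}\mathbf Z .$$

The next lemma shows where $\Psi$ comes from.

**Lemma 3.1.** *Let Assumption 1 hold, let $P$ be substochastic, $\mathbf v\in\mathbb R^d$ and $h>0$. Put*
$$K_j=\sum_{m\ge0}(\mathbf v^{\mathrm T}P^m)_j\,g_{m+1},\qquad \mu=\sum_{j=1}^d\int_0^h\Psi\big(\tfrac12\|K_j\|_s^2\big)ds .$$
*Then*
$$\mathbb E_P\exp\big(-\tfrac12\|\mathbf v^{\mathrm T}\mathbf Z\|_t^2\big)\le\exp\Big(-\lfloor t/h\rfloor\frac{\mu}{1+3\mu}\Big).$$

*Proof.* By the Markov property it suffices to treat $t=h$ with an arbitrary deterministic initial state. Then
$$\mathbf v^{\mathrm T}\mathbf Z_s=f(s)+\sum_j\int_0^sK_j(s-s')\,dL^{(j)}_{s'}$$
with $f$ deterministic. If $W'$ is an independent Brownian motion, the expectation equals $\mathbb E\exp(i\int_0^h\mathbf v^{\mathrm T}\mathbf Z\,dW')$. Interchange the two integrals, condition on $W'$ and take absolute values. The Lévy–Khintchine formula bounds the expectation by $\mathbb Ee^{-V}$, where
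$$V=\sum_j\int_0^h\kappa(\xi_j(s'))\,ds',\quad \xi_j(s')=\int_{s'}^hK_j(s-s')\,dW'_s,\quad \kappa(y)=\frac{y^2}2+\int(1-\cos xy)F(dx).$$

For $\xi\sim N(0,v)$ we have $\mathbb E\kappa(\xi)=\Psi(v/2)$, so $\mathbb EV=\mu$. With $z=e^{-x^2v/2}$,
$$\mathbb E(1-\cos x\xi)^2=\tfrac12(1-z)^2(3+2z+z^2)\le3\big(\mathbb E(1-\cos x\xi)\big)^2 .$$
Also $\mathbb E\xi^4=3v^2$. Minkowski's inequality gives $\mathbb EV^2\le3\mu^2$. By Cauchy–Schwarz,
$$1-\mathbb Ee^{-V}\ge\mathbb E\frac V{1+V}\ge\frac{\mu^2}{\mathbb E[V(1+V)]}\ge\frac\mu{1+3\mu}.\qquad\square$$

### 3.2 Comparing two parent sets

Fix a graph in $\mathcal G(k_0,k)$ and a node $i$ with parent set $S$. Call $S'\subseteq\{1,\dots,d\}\setminus\{i\}$ *admissible* if $|S'|\in\{0\}\cup[k_0,k]$. For admissible $S'\ne S$ put
$$\ell=|S\triangle S'|,\qquad\mathbf v=\mathbf w_{S'}-\mathbf w_S,\qquad x_j=\max(|S|,|S'|)\,|v_j| .$$
Then $x_j\ge1$ on $S\triangle S'$ and $\|\mathbf x\|_1\le2\ell$. Indeed, if $|S|\ge|S'|>0$ then $\|\mathbf v\|_1=2|S\setminus S'|/|S|$, and the other cases are symmetric or immediate.

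For $\lambda\in(0,1)$ the matrix $P_\lambda=P+\lambda\mathbf e_i\mathbf v^{\mathrm T}$ is substochastic. Girsanov's theorem gives
$$\mathbb E_P\,e^{\lambda(\mathcal L_i(S')-\mathcal L_i(S))}=\mathbb E_{P_\lambda}\exp\Big(-\frac{\lambda(1-\lambda)}2\|\mathbf v^{\mathrm T}\mathbf Z\|_t^2\Big).\tag{3}$$

The noise of a node enters $\mathbf v^{\mathrm T}\mathbf Z$ both directly and through the network, and the two effects may cancel. To measure this, let $R_h(P)=e^{h\|g\|_\infty P}-I$. Call $j\in S\triangle S'$ *$(\eta,h)$-clear* if $(\mathbf x^{\mathrm T}R_h(P_\lambda))_j\le\eta$. Finally put
$$\psi(\lambda)=\Psi\big(\lambda(1-\lambda)\gamma/(2k^2)\big).$$

**Lemma 3.2.** *Let Assumption 1 hold.*

*(i) There are $c,h_0>0$ such that, if $h\le\min(h_0,t)$ and $kh\,\Psi(h^{2r-1}/k^2)\le1$, then*
$$\mathbb P_P\big(\mathcal L_i(S')\ge\mathcal L_i(S)\big)\le\exp\big(-c\,\ell\,t\,\Psi(h^{2r-1}/k^2)\big).$$

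*(ii) Suppose that $k\Psi(k^{-2})\to0$ and $t\to\infty$. For each $\eta\in(0,1)$ there is $h=h(\eta)$ such that, for large $d$, the quantity (3) is at most $\exp(-(1-\eta)^4\ell'\,t\,\psi(\lambda))$. Here $\ell'$ is the number of $(\eta,h)$-clear nodes. This is uniform in the graph, $i$, $S'$ and $\lambda$.*

Nodes that are not clear may give less evidence. The next lemma shows that they also cost almost nothing in a union bound.

**Lemma 3.3.** *Fix $\eta,h>0$ and let $k_0\to\infty$. The following holds for large $d$, uniformly in the graph, $i$ and $\lambda$. If $\ell\le\sqrt{k_0}$, all nodes of $S\triangle S'$ are $(\eta,h)$-clear. For every $\ell$, as $S'$ ranges over the admissible sets at distance $\ell$ from $S$, the set of nodes of $S\triangle S'$ that are not clear takes at most $d^{\eta\ell}$ values.*

Both lemmas are proved in Appendix B.1.

### 3.3 Finite mean

Put $\tau=\log(d/k)$. Each parent set is estimated in two stages.

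1. Let $\tilde S_i$ maximize $\mathcal L_i(S)$ over all admissible $S$.
2. Let $\hat S_i$ maximize $\mathcal L_i(S)-\tau|S|$ over the admissible $S$ with $|S\triangle\tilde S_i|\le\sqrt{k_0}/2$.

Let $\tilde A$ and $\hat A$ be the resulting graphs.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold with $1<\alpha\le2$. Let $k_0\to\infty$ and $k_0<k\le d/4$. Define $t^*$ by (1) and fix $\varepsilon\in(0,1)$.*

*(i) If $t\ge(1+\varepsilon)t^*$, then $\max_{A\in\mathcal G(k_0,k)}\mathbb P_A(\hat A\ne A)\to0$.*

*(ii) If $t\le(1-\varepsilon)t^*$, then $\mathcal R(t;k_0,k)\to1$.*

*Proof.* For (i), Lemmas 3.2 and 3.3 show that the first stage makes few errors in each row. Among the remaining competitors every node is clear, so the sharp exponent applies. For (ii), we find many unusually quiet nodes in a random bipartite graph and show that the posterior prefers to delete an edge leaving one of them. See Appendices B.2 and B.3. $\square$

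**Remark 3.1.**

- For square-integrable $L$,
$$t^*\sim\frac{2\sigma^2k^2}{\gamma\operatorname{Var}(L_1)}\Big(\sqrt{2\log d}+\sqrt{\log(dk)}\Big)^2 .$$
- Part (i) uses the model only through (3) and Lemma 3.1. It therefore holds for every initial state independent of the noise.
- The condition $k_0\to\infty$ is needed only for the constant. By Lemma 3.2(i) and a union bound, $\tilde A$ recovers every graph with in-degrees at most $k$ at time $Ct^*$.

### 3.4 Infinite mean

Let $h_k$ be the unique solution of $kh\,\Psi(h^{2r-1}/k^2)=1$. If $\alpha<1$, then $h_k\to0$ as $k\to\infty$, and
$$kh_k=k^{\frac{\alpha(2r+1)}{2+\alpha(2r-1)}+o(1)} .$$
This exponent exceeds $\alpha$, so recovery takes longer than formula (1) would suggest.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold with $0<\alpha<1$. Let $k\to\infty$ and $k\le d^{1-c_0}$ for some $c_0>0$. There are $c,C>0$ with the following properties.*

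*(i) If $t\ge Ckh_k\log d$, then $\max_{A\in\mathcal G(1,k)}\mathbb P_A(\tilde A\ne A)\to0$.*

*(ii) If $t\le ckh_k\log d$, then $\mathcal R(t;1,k)\ge1/2$ for large $d$.*

*Proof.* By Lemma 3.2(i) with $h=h_k$, the error probability is at most $d\sum_{\ell\ge1}d^\ell e^{-c\ell t/(kh_k)}$. This proves (i). For (ii), we show that a node receives information at rate $O(1/h_k)$ and apply Fano's inequality. See Appendix B.4. $\square$

## 4 Polynomial time: jump-triggered estimators

For $1<\alpha<2$, nearly all the evidence about an edge $j\to i$ comes from the $O(\log d)$ jumps of $L^{(j)}$ that have size of order $k$. These jumps are observed and independent of the remaining noise, so they can be used as probes.

Fix $h,\delta,M>0$. A *probe* of node $j$ is a jump of $L^{(j)}$ at a time $s\le t-h$ whose size $x$ satisfies $\delta k<|x|\le k/\delta$. Put
$$y=\frac{x\|g\|_h}k,\qquad\zeta_i(s)=\frac1{\|g\|_h}\int_s^{s+h}g(s'-s)\,dU^{(i)}_{s'},\qquad T_{ij}=\sum_{\text{probes of }j}\big[y\,\zeta_i(s)-y^2/2\big]_M ,$$
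where $[\cdot]_M$ denotes clipping to $[-M,M]$. The estimator $\check A$ declares the edge $j\to i$ when $T_{ij}>\tau$. For $t=O(t^*)$ it needs $O(d^2\log d)$ evaluations of the filter $\zeta$, in expectation.

**Assumption 3.** $\sup_{\omega\in\mathbb R}|b(i\omega)/a(i\omega)|<1$.

**Theorem 4.1.** *Let Assumptions 1–3 hold with $1<\alpha<2$ and $\mathbb EL_1=0$, and let $\log d\le k\le d/4$. Consider graphs $A\in\mathcal G(k/2,k)$ in which the largest number of directed two-step paths with given endpoints is $o(k)$. Fix $\varepsilon>0$. Take $h$ and $1/\delta$ large enough, and then $M$ large enough. If $(1+\varepsilon)t^*\le t=O(t^*)$, then $\mathbb P_A(\check A\ne A)\to0$.*

*The same holds if $\theta$ is replaced by an estimate $\hat\theta$ and a drift $\hat cs$ is added to every $U_s^{(i)}$, provided that $\hat\theta\to\theta$ and $\hat c\to0$ in probability.*

*Proof.* Up to a negligible error, $T_{ij}$ is a Poisson sum conditionally on the remaining noise, and its Laplace transform is explicit. See Appendix C. $\square$

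The graphs used to prove Theorem 3.1(ii) satisfy these hypotheses, so the horizon cannot be improved on this class.

## 5 Application: Erdős–Rényi graphs

Under stable coupling, the worst-case threshold is also the typical one.

**Theorem 5.1.** *Let Assumptions 1–3 hold with $1<\alpha\le2$. Let the edges be present independently with probability $k/d$, independently of the noise, where $d^{c_0}\le k=o(d)$ for some $c_0>0$. Fix $\varepsilon\in(0,1)$.*

*(i) The smallest possible error probability tends to $0$ if $t\ge(1+\varepsilon)t^*$, and to $1$ if $t\le(1-\varepsilon)t^*$.*

*(ii) Let $\alpha<2$, $\mathbb EL_1=0$ and $(1+\varepsilon)t^*\le t=O(t^*)$. Then a plug-in version of $\check A$ has error probability tending to $0$. Its only inputs are the path, $p$, $k$ and tuning constants chosen as in Theorem 4.1.*

*Proof.* Part (i) adapts the proof of Theorem 3.1. For (ii) we use the largest jump in the network. The node that receives it responds like $1/a$, while the sum of all nodes responds like $1/(a+b)$. This identifies $\theta$ without knowledge of the graph. See Appendix D. $\square$

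## 6 Conclusions and Outlook

Under Assumptions 1 and 2, the time needed to recover a GrCAR graph of large degree depends on the noise through the Laplace exponent of its quadratic variation. For $\alpha>1$ this yields a sharp threshold. For $\alpha<1$ it yields a different power of the degree.

Several cases are not settled here. We do not treat $\alpha=1$, and we do not find the constant for $\alpha<1$ or for bounded degrees. Polynomial time and adaptation to $\theta$ are proved only in the settings of Theorems 4.1 and 5.1(ii). Discrete observations and dependent drivers also remain open.

## A Preliminaries

We write "w.h.p." for "with probability tending to one", and $\Psi_k=\Psi(k^{-2})$. The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi(u)\ge u$. In particular $\Psi(cu)\ge c\Psi(u)$ for $c\le1$. Since $1-e^{-z}\ge\frac12\min(1,z)$,
$$\bar F(y)+y^{-2}\Big(1+\int_{|x|\le y}x^2F(dx)\Big)\le2\Psi(y^{-2}).\tag{4}$$

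Assumption 2 has three standard consequences (Bingham et al., 1987, Chapter 1):

- $\Psi(cu)/\Psi(u)\to c^{\alpha/2}$ as $u\downarrow0$, locally uniformly in $c>0$;
- $u\Psi'(u)/\Psi(u)\to\alpha/2$;
- Potter's bound: for $0<\beta<\alpha$, $\Psi(cu)\le Cc^{\beta/2}\Psi(u)$ for all $c,u\in(0,1]$.

For the rest of this section let $\alpha>1$. Potter's bound with $\beta>1$ and (4) give
$$k\Psi_k\to0,\qquad k\Psi(k^{-4})\le Ck^{-c}\Psi_k,\qquad\int|x|\min(1,x^2/k^2)F(dx)\le Ck\Psi_k.\tag{5}$$

Let $\lambda_*$ be a minimizer in (1), and put
$$B=\log(dk)+\lambda_*\tau,\qquad q=\frac{\alpha B}{\lambda_*(1-\lambda_*)} .$$
The numerator in (1) is increasing in $\lambda$ and lies between $\log d$ and $2\log d$. Comparison with $\lambda=1/2$ gives $\lambda_*\in[1/16,1/2]$. Regular variation, the first-order condition at $\lambda_*$, and substitution give, in turn,
$$t^*\psi(\lambda_*)\sim B,\qquad\tau=(\tfrac12-\lambda_*)q,\qquad\log(dk)=(1-\tfrac\alpha2)B+\tfrac12\lambda_*^2q.\tag{6}$$
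In particular $t^*\Psi_k$, $B$ and $q$ all have order $\log d$.

Let $\mathbb EL_1=0$ and $1<\beta<\alpha$. For deterministic kernels $H_l$ with values in a Hilbert space, the Burkholder–Davis–Gundy inequality and the subadditivity of $x^{\beta/2}$ give
$$\mathbb E\Big\|\sum_l\int H_l\,dL^{(l)}\Big\|^\beta\le C\sum_l\mathbb E\Big(\int\|H_l\|^2d[L^{(l)}]\Big)^{\beta/2}.\tag{7}$$
If $\|H_l(s')\|\le\omega_le^{-c|s-s'|}$ for some $s$, splitting time into unit intervals bounds the right side by $C\sum_l\omega_l^\beta$.

Under Assumption 3, $|b/a|\le\vartheta<1$ on a line $\operatorname{Re}z=-c$ to the right of all roots of $a$. Fourier inversion on that line gives
$$|g_m(s)|\le C\vartheta^me^{-cs}.\tag{8}$$

## B Exhaustive search: proofs

### B.1 Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* We have $\int_0^h|g_m|\le(h\|g\|_\infty)^m/m!$. By Young's inequality, $\|g_{m+1}\|_s\le\|g\|_s(h\|g\|_\infty)^m/m!$ for $s\le h$.

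Apply Lemma 3.1 to the right side of (3), with matrix $P_\lambda$ and vector $\sqrt{\lambda(1-\lambda)}\,\mathbf v$. For an $(\eta,h)$-clear node $j$ and $s\le h$, the triangle inequality gives
$$\|K_j\|_s\ge\sqrt{\lambda(1-\lambda)}\,(1-\eta)\|g\|_s/k .\tag{9}$$
Since $\mu/(1+3\mu)$ is increasing, we may replace $\mu$ by any lower bound.

(i) Take $\lambda=1/2$ and define $h_0$ by $e^{h_0\|g\|_\infty}=9/8$. For $h\le h_0$, the entries of $\mathbf x^{\mathrm T}R_h(P_\lambda)$ sum to at most $\ell/4$. So at least $\ell/2$ nodes are $(\frac12,h)$-clear. Since $\|g\|_s^2\ge cs^{2r-1}$ on $[0,h_0]$, inequality (9) gives $\mu\ge c\ell h\Psi(h^{2r-1}/k^2)$. This lower bound is $O(1)$ because $\ell\le2k$. Markov's inequality completes the proof.

(ii) Choose $h$ with $\int_0^h\|g\|_s^2ds\ge(1-\eta)h\gamma$. By (9) and concavity, $\mu\ge(1-\eta)^3\ell'h\psi(\lambda)$. This lower bound tends to zero uniformly, and $h\lfloor t/h\rfloor\sim t$. $\square$

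*Proof of Lemma 3.3.* Constants here may depend on $\eta$ and $h$. All positive powers of $P$ and $P_\lambda$ have entries at most $1/k_0$. Hence $R_h(P)$ and $R_h(P_\lambda)$ have row sums at most $C$ and entries at most $C/k_0$. Thus $(\mathbf x^{\mathrm T}R_h(P_\lambda))_j\le C\ell/k_0$, which proves the first claim.

Let $\ell>\sqrt{k_0}$, and let $E$ be the set of nodes of $S\triangle S'$ that are not clear. We first pass to $R:=R_h(P)$, which does not depend on $S'$. We have
$$P_\lambda^m-P^m=\lambda\sum_{l=0}^{m-1}P^l\mathbf e_i\mathbf v^{\mathrm T}P_\lambda^{m-1-l}.$$
Moreover $\mathbf x^{\mathrm T}\mathbf e_i=0$, $\mathbf x^{\mathrm T}P^l\mathbf e_i\le2\ell/k_0$ for $l\ge1$, and $\|\mathbf v\|_1\le2$. It follows that $\|\mathbf x^{\mathrm T}(R_h(P_\lambda)-R)\|_1\le C\ell/k_0$. So all but $C\ell/k_0$ nodes $j\in E$ satisfy $(\mathbf x^{\mathrm T}R)_j>\eta/2$.

Draw $n=\lceil\ell/\sqrt{k_0}\rceil$ independent nodes $j_1,\dots,j_n$ from the distribution $\mathbf x/\|\mathbf x\|_1$, and put
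$$z_j=\frac{2\ell}n\sum_{l=1}^nR_{j_l,j}.$$
Then $\mathbb Ez_j\ge(\mathbf x^{\mathrm T}R)_j$. Each of the $n$ terms of $z_j$ is at most $C/\sqrt{k_0}$, so $\operatorname{Var}z_j\le C\,\mathbb Ez_j/\sqrt{k_0}$. If $(\mathbf x^{\mathrm T}R)_j>\eta/2$, Chebyshev's inequality gives $\mathbb P(z_j\le\eta/4)\le C/\sqrt{k_0}$.

Hence, for some choice of $j_1,\dots,j_n$, all but $C\ell/\sqrt{k_0}$ nodes of $E$ lie in $\{j:z_j>\eta/4\}$. That set is determined by the sample and has at most $C\ell$ elements. To specify $E$ it suffices to give the sample, a subset of that set, and the exceptional nodes. The number of possibilities is at most
$$d^{2\ell/\sqrt{k_0}}\;2^{C\ell}\;(d+1)^{C\ell/\sqrt{k_0}}\le d^{\eta\ell}$$
for large $d$. $\square$

### B.2 Proof of Theorem 3.1(i)

Put $\varkappa=1+\varepsilon/2$. By (6), for all sufficiently small $\eta$ and large $d$,
$$(1-\eta)^4t\psi(\tfrac12)\ge(1-\eta)^4t\psi(\lambda_*)\ge\varkappa B\ge\varkappa\log d .$$

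*First stage.* By Lemma 3.2(i) with $h=h_0$, the probability that $\mathcal L_i(S')\ge\mathcal L_i(S)$ is at most $d^{-c_1\ell}$, where $c_1$ does not depend on $\eta$. Fix a sufficiently small $\eta\le c_1(1-1/\varkappa)/2$ and let $h=h(\eta)$. By Lemma 3.2(ii) with $\lambda=1/2$, the same probability is at most $d^{-\varkappa\ell'}$.

The geometric mean of these bounds, with weights $1-1/\varkappa$ and $1/\varkappa$, is at most $d^{-\ell'-2\eta\ell}$. By Lemma 3.3, at most $d^{\ell'+\eta\ell}$ sets $S'$ have given values of $\ell$ and $\ell'$. Therefore
$$\mathbb P_A\big(\exists i:|\tilde S_i\triangle S_i|>\sqrt{k_0}/2\big)\le d\sum_{\ell>\sqrt{k_0}/2}(\ell+1)d^{-\eta\ell}\to0 .$$

*Second stage.* Outside this event, $S_i$ is a candidate and every other candidate has $\ell\le\sqrt{k_0}$. For such sets $\ell'=\ell$. Put $\ell_+=|S'\setminus S|$ and $\ell_-=|S\setminus S'|$. For $\lambda\in\{\lambda_*,1-\lambda_*\}$, Lemma 3.2(ii) gives
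$$\mathbb P_A\big(\mathcal L_i(S')-\mathcal L_i(S)\ge\tau(\ell_+-\ell_-)\big)\le e^{-\lambda\tau(\ell_+-\ell_-)-\varkappa\ell B}.$$

There are at most $d^{1+\ell_+}k^{\ell_-}$ pairs $(i,S')$ with given $\ell_\pm$. Take $\lambda=1-\lambda_*$ if $\ell_+\ge1$, and $\lambda=\lambda_*$ otherwise. Then
$$\log\big(d^{1+\ell_+}k^{\ell_-}\big)-\lambda\tau(\ell_+-\ell_-)=\log d+\ell(\log k+\lambda_*\tau)+(1-2\lambda_*)\tau\ell_-\mathbb 1_{\{\ell_+\ge1\}}.$$
The last term is at most $(\ell-1)\log d$, so the whole expression is at most $\ell B$. The error probability is thus at most $o(1)+\sum_{\ell\ge1}(\ell+1)d^{-\varepsilon\ell/2}\to0$, uniformly in the graph. $\square$

### B.3 Proof of Theorem 3.1(ii)

Since $\mathcal R$ is nonincreasing in $t$, we may take $t=(1-\varepsilon)t^*$ with $\varepsilon\le1/2$. Norms and inner products are those of $L^2[0,t]$.

*The prior.* Split the nodes into $n=\lceil d/2\rceil$ *sources*, which have no parents, and $d-n$ *sinks*. Each sink independently takes degree $k-1$ or $k$ with equal probability, and then a uniform set of sources of that size.

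Deleting an edge into a sink of degree $k$ multiplies the prior probability by $(n-k+1)/k\ge d/(4k)$. The posterior mode minimizes the Bayes error. It therefore suffices to show that w.h.p. some such edge $j\to i$ satisfies
$$\mathcal L_i(S_i)-\mathcal L_i(S_i\setminus\{j\})=\int_0^t\chi_{ij}\,dW^{(i)}+\tfrac12\|\chi_{ij}\|^2<\tau-\log4,\tag{10}$$
where $\chi_{ij}=(Z^{(j)}-Z_{S_i\setminus\{j\}})/|S_i|$.

*Step 1: removing very large jumps.* Let $\mathcal T$ be the set of sources with no jump of absolute size above $k^2$ on $[0,t]$. Let $\mathcal I$ be the set of sinks of degree $k$ whose parents all lie in $\mathcal T$. Put $\nu=t\bar F(k^2)$. By (4) and (5), $k\nu\le Ck^{-c}\log d$.

We claim that $|\mathcal T|,|\mathcal I|\ge d^{1-o(1)}$ w.h.p. If $k>d^{1/3}$, then $k\nu\to0$ and Markov's inequality applies. If $k\le d^{1/3}$, then $|\mathcal T|=ne^{-\nu}(1+O_{\mathbb P}(d^{-1/2+o(1)}))$. Given $\mathcal T$, the sinks belong to $\mathcal I$ independently, each with probability at least
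$$\tfrac12\big((|\mathcal T|-k)/n\big)^k=\tfrac12e^{-k\nu}(1+o_{\mathbb P}(1)).$$
As $e^{-k\nu}=d^{-o(1)}$, the claim follows.

Condition on such $\mathcal T$ and $\mathcal I$. The sets $S_i$, $i\in\mathcal I$, are then independent uniform $k$-subsets of $\mathcal T$. The drivers in $\mathcal T$ are independent Lévy processes with Lévy measure $F_\circ=F|_{[-k^2,k^2]}$. A drift common to them cancels in $\chi_{ij}$, so we may take them to be centred. Let $\mathbb P_\circ$ be their law and $\Psi_\circ$ the corresponding exponent.

*Step 2: quiet sources.* Put $u=\lambda_*(1-\lambda_*)\gamma/(2k^2)$ and define
$$d\mathbb Q/d\mathbb P_\circ=\exp\big(t\Psi_\circ(u)-u[L]_t\big).$$
Under $\mathbb Q$ the driver is a Lévy process with Lévy measure $e^{-ux^2}F_\circ(dx)$. Per unit time, it has

- mean $m=\int x(e^{-ux^2}-1)F_\circ(dx)$, with $|m|\le Ck\Psi_k$ by (5);
- variance $\Psi_\circ'(u)\le Ck^2\Psi_k$;
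- fourth cumulant $c_4=\int x^4e^{-ux^2}F_\circ(dx)\le Ck^4\Psi_k$.

Truncation changes $\Psi(u)$ and $u\Psi'(u)$ by at most $\bar F(k^2)=o(\Psi_k)$. So by (6),
$$t\Psi_\circ(u)\sim(1-\varepsilon)B,\qquad tu\Psi'_\circ(u)\sim(1-\varepsilon)\alpha B/2 .$$
Under $\mathbb Q$, the variable $u[L]_t$ has mean $tu\Psi_\circ'(u)$ and variance $tu^2c_4=O(\log d)$. Hence there is a number $\pi=e^{-(1-\alpha/2)B}d^{-o(1)}\le1$ such that the event $E=\{\pi\,d\mathbb Q/d\mathbb P_\circ\le1\}$ has $\mathbb Q(E)\to1$.

Independently for each node of $\mathcal T$, mark it *quiet* with conditional probability $\pi\,\mathbb 1_E\,d\mathbb Q/d\mathbb P_\circ$ given its driver. A node is then quiet with probability $(1-o(1))\pi$. Given that it is quiet, its driver has law $\mathbb Q(\cdot\mid E)\le2\mathbb Q$.

Since $B\le2\log d$, we have $\pi\ge d^{\alpha-2-o(1)}$, and so $\pi|\mathcal T|$ and $\pi|\mathcal I|$ diverge. Apply Chebyshev's inequality first to the marks and then to the sets $S_i$. It shows that w.h.p. there are $(1+o(1))k\pi|\mathcal I|$ edges from quiet sources into $\mathcal I$.

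*Step 3: weak, nearly orthogonal edges.* Put
$$\phi_j(s)=k^{-1}\int_0^sg(s-s')\,(dL^{(j)}_{s'}-m\,ds').$$
Then $k^2\|\phi_j\|^2$ is a quadratic form in the $\mathbb Q$-centred noise. Its kernel $\Xi(s,s')=\int_{s\vee s'}^tg(y-s)g(y-s')\,dy$ is bounded by $Ce^{-c|s-s'|}$. Consequently
$$\mathbb E_{\mathbb Q}\|\phi_j\|^2\sim t\gamma\Psi_\circ'(u)/k^2\sim(1-\varepsilon)q,$$
$$\operatorname{Var}_{\mathbb Q}\|\phi_j\|^2=k^{-4}\Big(2\Psi_\circ'(u)^2\iint\Xi^2+c_4\int\Xi(s,s)^2ds\Big)=O(\log d).$$
For $j\ne j'$, using $k\Psi_k\to0$,
$$\mathbb E_{\mathbb Q\otimes\mathbb Q}\langle\phi_j,\phi_{j'}\rangle^2=k^{-4}\Psi_\circ'(u)^2\iint\Xi^2\le Ct\Psi_k^2=o(\log d/k).$$

The difference $\chi_{ij}-\phi_j$ has two parts. One is the deterministic function $mk^{-1}\int_0^\cdot g$, whose squared norm is at most $Ct\Psi_k^2=o(\log d)$. The other is $-k^{-1}Z_{S_i\setminus\{j\}}$. It is independent of node $j$, and by (4) and (5) its expected squared norm is at most $Ctk\Psi(k^{-4})=o(\log d)$.

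So there is a sequence $\delta_d\to0$ with the following property. Given that $i\in\mathcal I$, $j\in S_i$ and $j$ is quiet, w.h.p.
$$\big|\|\phi_j\|^2-(1-\varepsilon)q\big|\le\delta_d\log d,\qquad|\langle\phi_j,\phi_{j'}\rangle|\le\sqrt{\log d}\ \text{ for all other quiet }j'\in S_i,\tag{11}$$
and $\|\chi_{ij}-\phi_j\|^2\le\delta_d\log d$. Call such an edge *weak*. By Markov's inequality, w.h.p. the number $N$ of weak edges is at least $k\pi|\mathcal I|/2$.

*Step 4: one weak edge is lost.* Condition on the graph, the marks and the drivers of the sources. For weak edges, the variables $\xi_{ij}=-\int\chi_{ij}\,dW^{(i)}/\|\chi_{ij}\|$ are standard normal. They are independent for different sinks, and have uniformly $o(1)$ correlations at the same sink.

Put $z=\lambda_*\sqrt{(1-\varepsilon/2)q}$. If $\xi_{ij}>z$, then by (6) the left side of (10) is at most
$$\tfrac12(1-\varepsilon)q-\lambda_*q\sqrt{(1-\varepsilon)(1-\varepsilon/2)}+o(\log d)\le(1-\varepsilon)\tau-c\varepsilon q .$$
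So (10) holds for large $d$.

Let $\varpi=\mathbb P(\xi_{ij}>z)=e^{-z^2/2}d^{-o(1)}$. For two weak edges into the same sink, $\mathbb P(\xi_{ij}+\xi_{ij'}>2z)\le\varpi^2d^{o(1)}$. By the second moment method, a sink with $N_i\le k$ weak edges has some $\xi_{ij}>z$ with probability at least $N_i\varpi/(1+k\varpi d^{o(1)})$.

These probabilities sum to at least $\frac12\min(N\varpi,\,d^{-o(1)}N/k)$. The last identity in (6) gives
$$N\varpi\ge e^{\varepsilon\lambda_*^2q/4}d^{-o(1)}\to\infty,$$
and also $N/k\ge d^{\alpha-1-o(1)}$. The sum therefore diverges. By independence across sinks, w.h.p. some edge satisfies (10). $\square$

### B.4 Proof of Theorem 3.2(ii)

Let node $1$ have a uniform set $S$ of $k$ parents, and let no other node have parents. The data are equivalent to the drivers of nodes $2,\dots,d$, together with $J^{(1)}$ and $U^{(1)}$. The mutual information between $S$ and the data is therefore at most $I(\bar L;U^{(1)})$, where $\bar L=k^{-1}\sum_{j\in S}L^{(j)}$.

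Write $h=h_k$. We show that $I(\bar L;U^{(1)})\le C\lceil t/h\rceil$. Since $\log\binom{d-1}k\ge ck\log d$, Fano's inequality then proves the claim.

*Rescaling.* Put $\tilde U_s=h^{-1/2}U^{(1)}_{hs}$, $\tilde L_s=h^{r-1/2}\bar L_{hs}$ and $\tilde g(s)=h^{1-r}g(hs)$. Then $\tilde U$ is an observation of $\tilde g*d\tilde L$ in standard white noise.

The transfer function of $\tilde g$ is $-h^{p-r}b(z/h)/(h^pa(z/h))$. Its denominator is monic, and all its coefficients are bounded for $h\le1$. So $\tilde g*d\tilde L$ is the output of a $p$-dimensional linear system with uniformly bounded coefficients. Call the state $X$.

The quadratic variation of $\tilde L$ has Laplace exponent $\tilde\Psi(u)=kh\Psi(uh^{2r-1}/k^2)$, and $\tilde\Psi(1)=1$. Potter's bound and concavity give $\tilde\Psi(u)\le C\max(u^{\alpha/4},u)$. Thus the Brownian variance of $\tilde L$ is at most one, and its Lévy measure $\tilde F$ satisfies
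$$\int\log(1+x^2)\tilde F(dx)\le\int_0^\infty e^{-u}\tilde\Psi(u)\frac{du}u\le C.\tag{12}$$

*Splitting into blocks.* Give the observer, in addition, $V_0=0$ and $V_l=X_l+\epsilon_l$ for $l\ge1$, with independent standard normal vectors $\epsilon_l$. Let $O_l$ consist of $V_{l+1}$ and the increments of $\tilde U$ on $[l,l+1]$. In the Hilbert space $\mathbb R^p\oplus L^2[0,1]$,
$$O_l=\Lambda X_l+\int_0^1H(s)\,d\tilde L_{l+s}+\text{white noise}.$$
Here the linear map $\Lambda$ and the kernel $H$ are uniformly bounded, and $\|H(s)-H(s')\|^2\le C|s-s'|$.

Subtracting $\Lambda V_l$ leaves an observation $O_l'$, in white noise, of
$$\Theta_l=\Lambda(X_l-V_l)+\int_0^1H(s)\,d\tilde L_{l+s}.$$
By the chain rule, the total information is at most
$$\sum_lI(\tilde L;O_l\mid O_0,\dots,O_{l-1})\le\sum_lI(\tilde L,O_0,\dots,O_{l-1};O'_l)=\sum_lI(\Theta_l;O_l').$$

*One block.* For each jump in the block with $|x|>1$, record the integer $\lceil x\rceil$ and the jump time rounded to a multiple of $(1+\lceil x\rceil^2)^{-1}$. Call this list $\mathcal D$. A jump costs $O(\log(2+|x|))$ bits, so $\mathcal D$ has entropy at most $C$ by (12).

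The list determines each term $xH(s)$ up to an error $O(1)$, and the number of these jumps is Poisson with bounded mean. The rest of $\Theta_l$ has bounded variance. So some function $\hat\Theta$ of $\mathcal D$ satisfies $\mathbb E\|\Theta_l-\hat\Theta\|^2\le C$. The formula for the relative entropy of a Gaussian shift now gives
$$I(\Theta_l;O_l')\le I(\mathcal D;O'_l)+I(\Theta_l;O'_l\mid\mathcal D)\le C+\tfrac12\mathbb E\|\Theta_l-\hat\Theta\|^2\le C'.$$
There are $\lceil t/h\rceil$ blocks. $\square$

## C Polynomial time: proof of Theorem 4.1

*Choice of constants.* By (4), the Brownian part and the jumps outside the range of probe sizes contribute at most
$$C\delta^2\Psi(\delta^{-2}k^{-2})+C\Psi(\delta^2k^{-2})\le C(\delta^{2-\alpha}+\delta^\alpha)\Psi_k$$
to $\psi(\lambda_*)$, for large $d$. Also $\|g\|_h^2\to\gamma$ as $h\to\infty$. So if $h$, $1/\delta$ and then $M$ are large enough, (6) gives
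$$(t-h)\int_{\delta k<|x|\le k/\delta}\big(1-e^{-\lambda_*(1-\lambda_*)y^2/2}-e^{-M/16}\big)F(dx)\ge(1+\varepsilon/2)B\tag{13}$$
for large $d$. Constants below may depend on $h,\delta,M$. Fix $i\ne j$ and a small $\eta>0$. All estimates are uniform in $i$ and $j$.

*Step 1: removing the probes.* Let $V(s)$ consist of $U^{(i)}_{s+h}-U^{(i)}_s$ and the paths of $U^{(i)}-U_s^{(i)}$ and $D^lY^{(i)}$, $l<p$, on $[s,s+h]$. Regard it as an element of $\mathbb R\oplus L^2[0,h]^{p+1}$.

Integration by parts shows that $\zeta_i(s)$ is a bounded linear functional of $V(s)$. It also shows that the plug-in version differs from $\zeta_i(s)$ by at most $o_{\mathbb P}(1)(1+\|V(s)\|)$, with one factor $o_{\mathbb P}(1)$ for all $i$ and $s$. Plugging in multiplies every $y$ by a common factor $1+o_{\mathbb P}(1)$.

The impulse response of $(P\mathbf Z)^{(i)}$ to $L^{(l)}$ is $G_l=\sum_{m\ge1}(P^m)_{il}\,g_m$. By (8),
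$$|G_l(s)|\le\omega_le^{-cs},\qquad\sum_l\omega_l\le C,\qquad\max_l\omega_l\le C/k .$$
For $m\ge2$, the entries of $P^m$ are at most the largest entry of $P^2$, which is $o(1/k)$. Hence $G_j=P_{ij}g+o(1/k)$ uniformly. The vector $V(s)$ is a stochastic integral whose kernel for node $l$ has norm at most $C(\omega_l+\mathbb 1_{\{l=i\}})e^{-c|s-s'|}$.

Let $V^0$ and $\zeta^0$ be obtained by deleting the probes of $j$ from $L^{(j)}$. They are independent of those probes. Deletion changes $V(s)$ by $O(\bar F(\delta k))=o(1)$ in $L^1$. By (7) and $\sum_l\omega_l^\beta\le Ck^{1-\beta}$, we have $\mathbb E\|V^0(s)\|\le C$. For the same reason, $\zeta^0(s)$ is within $o(1)$ in $L^1$ of the standard normal variable obtained by filtering $W^{(i)}$.

*Step 2: time averages.* Let $f$ have sup norm and Lipschitz constant $O(1)$. We claim that the average of $f(V^0(s))$ over $[0,t-h]$ is within any fixed tolerance of its expectation, except with probability $o(d^{-2})$.

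Cut all kernels off at distance $\varrho=C\log d$. For large $C$ this changes $V^0(s)$ by at most $d^{-3}$ in $L^1$, and Markov's inequality disposes of the change. The truncated process is $2\varrho$-dependent. Hoeffding's inequality, applied separately to the odd and even intervals of length $2\varrho$, gives a failure probability of at most $4e^{-ct/\varrho}$. This is $o(d^{-2})$, because $k\ge\log d$ and $k\Psi_k\to0$ imply $t/(\log d)^2\to\infty$.

*Step 3: most probes act alone.* The number $n$ of probes of $j$ is Poisson with mean $O(\log d)$. So $n\le C\log d$ except with probability $o(d^{-2})$.

Call a probe *crowded* if another probe of $j$ lies within distance $\varrho$. Given $n$, expose the independent uniform times one by one. Each falls within $\varrho$ of an earlier one with conditional probability $O(n\varrho/t)=o(1)$. The number of crowded probes is at most twice the number of such events. It therefore exceeds $\eta\log d$ with probability at most $2^no(1)^{\eta\log d/2}=o(d^{-2})$.

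Next apply Step 2 to $f=\min(1,\|\cdot\|/M')$. Except with probability $o(d^{-2})$, the number of probes at which $\|V^0(s)\|>M'$ is conditionally Poisson with mean at most $C\log d/M'$. For a large constant $M'$, it too exceeds $\eta\log d$ with probability $o(d^{-2})$.

At every other probe, $\|V(s)\|=O(1)$ and $\zeta_i(s)=\zeta^0(s)+kP_{ij}y+o(1)$. So w.h.p., for all pairs at once, $T_{ij}$ and its plug-in version are within $5M\eta\log d$ of
$$T^0_{ij}=\sum_{\text{probes of }j}\big[y\,\zeta^0(s)+(kP_{ij}-\tfrac12)y^2\big]_M .$$

*Step 4: Chernoff bounds.* For $\xi\sim N(0,1)$ and $\lambda\in\{\lambda_*,1-\lambda_*\}$,
$$\mathbb E\,e^{\lambda[y\xi-y^2/2]_M}\le e^{-\lambda_*(1-\lambda_*)y^2/2}+e^{-M/16}.$$
Suppose that $P_{ij}=0$. The exponential formula for Poisson processes gives
$$\log\mathbb E\big[e^{(1-\lambda_*)T_{ij}^0}\mid V^0\big]=-\int_0^{t-h}\!\!\int_{\delta k<|x|\le k/\delta}\big(1-e^{(1-\lambda_*)[y\zeta^0(s)-y^2/2]_M}\big)F(dx)\,ds .$$
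The inner integral, divided by $\Psi_k$, is a uniformly bounded Lipschitz function of $V^0(s)$. By Steps 1 and 2 and (13), the right side is at most $-(1+\varepsilon/3)B$, except with probability $o(d^{-2})$. Since $(1-\lambda_*)\tau+B=2\log d$, for small $\eta$ we obtain
$$\mathbb P(T_{ij}^0>\tau-5M\eta\log d)=o(d^{-2}).$$

If the edge is present, then $kP_{ij}\ge1$, so $-T_{ij}^0\le\sum[-y\zeta^0(s)-y^2/2]_M$. Repeat the argument with $\lambda_*$ in place of $1-\lambda_*$. Since $B-\lambda_*\tau=\log(dk)$,
$$\mathbb P(T^0_{ij}\le\tau+5M\eta\log d)=o\big((dk)^{-1}\big).$$
There are fewer than $d^2$ non-edges and at most $dk$ edges. $\square$

## D Erdős–Rényi graphs: proof of Theorem 5.1

Split the nodes into two halves. By Chernoff's bound, the following hold w.h.p.

- All in-degrees and out-degrees are within $k^{2/3}$ of $k$.
- Each node of the first half has $(\frac12+o(1))k$ children in the second half.
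- The largest number of two-step paths with given endpoints is $O(k^2/d+\log d)=o(k)$.

Condition on such a graph. Replacing $k$ by $\lceil k+k^{2/3}\rceil$ changes $t^*$ by a factor $1+o(1)$. So Theorems 3.1(i) and 4.1 apply with this degree bound. This proves the first claim of (i).

*The converse in (i).* Take $t=(1-\varepsilon)t^*$ with $\varepsilon\le1/2$. Deleting an edge multiplies the prior probability by $(d-k)/k$, so it again suffices to find an edge satisfying (10). All rows of $P$ sum to one, so a common drift cancels in $\chi_{ij}$. We may thus assume $\mathbb EL_1=0$.

Mark the nodes of the first half as in Step 2 of Appendix B.3, now without truncating $F$. Then w.h.p. there are $(\frac14+o(1))dk\pi$ edges from quiet nodes into the second half. For such an edge write $\chi_{ij}=(k/|S_i|)(\phi_j+\rho_{ij})$. By (2) and (8),
$$\rho_{ij}(s)=\frac mk\int_0^sg+\frac1k\sum_l\int_0^sH_l(s-s')\,dL_{s'}^{(l)},$$
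where $|H_l(s)|\le\omega_le^{-cs}$, $\sum_l\omega_l\le C$ and $\omega_l\le C/k$. We bound three contributions to $\rho_{ij}$.

- The deterministic term has squared norm at most $Ct\Psi_k^2=o(1)$.
- The part driven by $\mathbf W$ is Gaussian, with expected squared norm at most $Ct/k^3\le C\log d/k$. By Gaussian concentration, w.h.p. its norm is at most one for all edges simultaneously.
- For the part driven by $\mathbf J$, fix $1<\beta<\alpha$. Potter's bound gives
$$\mathbb E\big([L]_t/k^2\big)^{\beta/2}=C\int_0^\infty\big(1-e^{-t\Psi(u/k^2)}\big)u^{-1-\beta/2}du\le C'\log d .$$
By (7), the norm of the sum over $l\ne j$ has $\beta$-th moment at most $Ck^{1-\beta}\log d=o(1)$. Under $\mathbb Q$, the term $l=j$ has expected squared norm at most $Ck^{-2}\log d$.

Call the edge weak if (11) holds and the part driven by $\mathbf J$ has norm at most one. As before, w.h.p. there are at least $dk\pi/8$ weak edges.

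Weakness and the functions $\phi_j$ do not depend on the Brownian motions of the second half. So Step 4 of Appendix B.3 applies with $\phi_j$ in place of $\chi_{ij}$. It shows that w.h.p. some weak edge satisfies $-\int\phi_j\,dW^{(i)}>z\|\phi_j\|$.

For that edge, $\|\rho_{ij}\|\le3$ w.h.p. The exponential martingale inequality gives
$$\mathbb P\Big(\Big|\int\rho_{ij}\,dW^{(i)}\Big|>(\log d)^{2/3},\ \|\rho_{ij}\|\le3\Big)\le2e^{-(\log d)^{4/3}/18}=o(d^{-2}).$$
By a union bound, $\rho_{ij}$ changes the left side of (10) by $o(\log d)$. Step 4 left a margin of order $\log d$, and $k/|S_i|\to1$. Hence (10) holds.

*Part (ii).* The continuous quadratic variation of $D^{p-1}Y^{(1)}$ gives $\sigma$. The process $J^{(i)}_s-(s/t)J_t^{(1)}$ can be computed from the jumps alone, because the drift and the compensator cancel. Using it in place of $J^{(i)}$ introduces the drift error $\hat c=J_t^{(1)}/t$, which tends to zero by the law of large numbers. By Theorem 4.1, it remains to estimate $\theta$ consistently.

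For a monic polynomial $f$ of degree $p$, let $e_f\in L^2[0,1]$ be the impulse response of $1/f$. The response of $\mathbf Y$ to a unit jump at node $j$ is
$$e_a\mathbf e_j+\sum_{m\ge1}(e_a*g_m)P^m\mathbf e_j .$$
Its $j$-th coordinate is $e_a+O(1/k)$. The column sums of $P$ are $1+o(1)$, so the sum of its coordinates is $e_{a+b}+o(1)$.

By (7) and (8), the $L^2[s,s+1]$ norms of $Y^{(j)}$ and of $\sum_iY^{(i)}$ have expectation at most $Cd^{1/\beta}$, for any fixed $1<\beta<\alpha$. By Karamata's Tauberian theorem, $\bar F$ is regularly varying with index $-\alpha$. Choose $y_d$ with $dt\bar F(y_d)\sim\log d$. Then $y_d=(dt)^{1/\alpha+o(1)}$. As $t\ge d^{c_0}$, for $\beta$ close to $\alpha$ there is $c>0$ with $y_d\ge d^{1/\beta+2c}$.

Consider the jumps on $[0,t-1]$ of absolute size above $y_d$. There is at least one w.h.p. For each of them, remove its own contribution and evaluate the two norms on the following unit interval. By Mecke's formula and Markov's inequality, the expected number of these jumps for which either norm exceeds $d^{-c}y_d$ is $O(d^{-c}\log d)$.

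Let the largest jump on $[0,t-1]$ have size $x_0$, time $s_0$ and node $j_0$. We have shown that
$$\frac{Y^{(j_0)}_{s_0+\cdot}}{x_0}\to e_a,\qquad\frac{\sum_iY^{(i)}_{s_0+\cdot}}{x_0}\to e_{a+b}$$
in $L^2[0,1]$, in probability.

Finally, write $f(z)=z^p+\sum_lf_lz^{p-l}$ and let $\mathsf I$ denote integration from zero. Then
$$e_f+\sum_{l=1}^pf_l\,\mathsf I^le_f=\frac{s^{p-1}}{(p-1)!}.$$
The functions $\mathsf I^le_f$ vanish to different orders at zero, so they are linearly independent. Linear least squares therefore recovers the coefficients of $f$, and does so continuously on a neighbourhood of $e_f$. Applied to the two observed responses, it estimates $a$ and $a+b$, and hence $\theta$, consistently. $\square$
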